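\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[A time-independent error bound for theta networks]{A time-independent error bound for the Ott/Antonsen equations of infinite, sparse, directed networks of theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Networks of theta neurons are often studied through Ott/Antonsen equations lumped by degree, whose attractors are read as long-term states of the network. Standard mean-field estimates cannot justify this, because they deteriorate exponentially in time. We consider noise-free theta neurons, with independent Lorentzian drives and wrapped Cauchy initial phases, on the directed configuration model with arbitrary degree correlations. The number of neurons tends to infinity while the degrees stay fixed. If the in-degrees are at most a fixed multiple of their mean $k$, we prove that the network obeys the lumped equations up to an error $O(1/k)$ in the input current, for all time and at any coupling strength. For large $k$ the attractors of these equations therefore persist forever. Moreover, each nondegenerate fixed point or periodic orbit is within $O(1/k)$ of a state of the infinite spiking network which is exactly stationary or exactly periodic in law. When a neuron's in- and out-degrees are independent, two of the four types of degree assortativity have no effect at any $k$. For narrow degree distributions we calculate how the other two move the saddle-node bifurcations.
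\end{abstract}

\maketitle

\section{Introduction}

A neuron receives input from many others, but these are a tiny fraction of the network that contains it. Models of such networks are rarely analysed directly. One replaces them by equations for a few averaged quantities, and finds the fixed points and periodic orbits of those. For theta neurons the averaged equations come from the Ott/Antonsen ansatz~\cite{OA08,LBS,MPR}, which is exact for an infinite population with all-to-all coupling.

Bl\"asche, Means and Laing~\cite{BML} used this method to study degree assortativity, the correlation between the degrees at the two ends of a connection. A directed network has four types, since one may take the in- or out-degree at either end. Their reduction has two heuristic steps. Following~\cite{BAO}, each neuron's input is replaced by its average over an ensemble of intrinsic drives. Then, as in~\cite{Chandra}, neurons of equal degree are lumped together. Numerical continuation of the resulting equations showed bistability for excitatory coupling and oscillations for inhibitory coupling. The two types of assortativity involving the sender's out-degree changed nothing, while a positive correlation between in-degrees narrowed the bistable range.

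These conclusions concern arbitrarily long times, and it is not clear that they apply to the spiking network. A neuron with $k$ inputs sees fluctuations of size $k^{-1/2}$. Nothing restores the phase of a firing neuron once it has been shifted, so their effects accumulate. Gronwall's inequality gives an error of order $e^{Ct}k^{-1/2}$, which is useless after a time of order $\log k$.

We know of no earlier result that covers this situation. Mean-field limits on general graphs of diverging degree have been proved on fixed time intervals~\cite{CM,JPS,JZ}. Coppini~\cite{Cop} reached much longer times for identical Kuramoto oscillators, using noise. Chen et al.~\cite{CLP} obtained a uniform-in-time estimate for a Kuramoto model on the sphere, using its convergence to synchrony. For bounded degrees the large-network limit is a process on a tree~\cite{ORS,LRW}, which can be described by an equation for a law on paths~\cite{MPC}. These descriptions do not say whether the limit stays near a low-dimensional model. Corrections to the Ott/Antonsen equations for sparse networks have been derived by treating the input fluctuations as white noise~\cite{GVT}.

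Our results are for noise-free neurons with independent Lorentzian drives and wrapped Cauchy initial phases. We first bound the error of the ensemble step, on any network without short directed cycles and for times proportional to the length of its shortest cycle (Theorem~\ref{thm:ens}). We then take the directed configuration model, with any degree correlations and in-degrees at most a fixed multiple of $k$, and let the number of neurons tend to infinity with the degrees fixed. For this infinite network we prove the following.
\begin{itemize}
\item The lumped equations hold with an error of at most $C/k$ in the input, for \emph{all} $t\geq0$ (Theorem~\ref{thm:main}). Neither weak coupling nor stability is assumed. A version holds for Gaussian and other smooth distributions of drives.
\item For large $k$ the network stays forever near each attractor of the lumped equations, if started in its basin (Corollary~\ref{cor:att}). Every nondegenerate fixed point or periodic orbit, stable or not, corresponds to a state of the spiking network which is exactly stationary or periodic in law (Theorem~\ref{thm:exact}).
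\item If in- and out-degrees are independent, (out,in) and (out,out) assortativity have exactly no effect (Theorem~\ref{thm:out}). For narrow degree distributions one formula gives the shift of a saddle-node bifurcation (Theorem~\ref{thm:fold}), and it reproduces the narrowing seen in~\cite{BML}.
\end{itemize}

The argument combines three known ideas. In a sparse directed network the inputs to a neuron are independent of each other and of that neuron, as Derrida et al.~\cite{DGZ} observed for binary neurons. Averaging over a Lorentzian parameter amounts to giving it a complex value~\cite{Lloyd,OA08}. At a complex parameter value the dynamics forget their past, which underlies Weyl's nested circles and the attraction argument of~\cite{OA09}. Our observation is that one can average over the drive of a \emph{single} neuron while conditioning on its whole fluctuating input. This replaces a neuron that accumulates errors by one that forgets them, with no approximation.

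Section~\ref{sec:model} introduces the model and treats the ensemble step. The networks are constructed in Sec.~\ref{sec:net}, and the main estimate is proved in Sec.~\ref{sec:lump}. Section~\ref{sec:res} deals with long-term states and assortativity, and Sec.~\ref{sec:disc} with limitations. Three lemmas about a single neuron are proved in Appendix~\ref{sec:app}.

\section{Model description and simplifications}
\label{sec:model}

The network is
\begin{equation}
\frac{d\theta_j}{dt}=1-\cos\theta_j+(1+\cos\theta_j)(\eta_j+I_j),\qquad I_j=\sum_n W_{jn}P(\theta_n),
\label{eq:theta}
\end{equation}
where the pulse $P(\theta)$ is a positive multiple of $(1-\cos\theta)^q$ for a positive integer $q$. Write $P(\theta)=\re h(e^{i\theta})$ with $h$ a polynomial, and put $H=\re h$. In~\cite{BML}, $W=KA/k$, where $A_{jn}$ counts the connections from $n$ to $j$, $k$ is the mean degree and $K$ is the coupling strength. In this section $W$ is any real matrix with $\max P\sum_n|W_{jn}|\leq M$ for all $j$, so that $|I_j|\leq M$.

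We call $(\eta_j,\theta_j(0))$ the \emph{data} of neuron $j$. All of these variables are independent. The $\eta_j$ have the Lorentzian density $g$ with centre $\eta_0$ and half-width $\Delta>0$. The initial phases are wrapped Cauchy, which means that $\Ex e^{im\theta_j(0)}=z_j(0)^m$ for $m\geq0$, where $|z_j(0)|\leq1$ is given. Uniform and deterministic initial phases are both included. Put $\zeta_0=\eta_0+i\Delta$ and
\[
f(z,J)=-\frac i2(z-1)^2+\frac i2J(z+1)^2 .
\]
Then $z=e^{i\theta_j}$ satisfies $\dot z=f(z,\eta_j+I_j)$. The ensemble equations of~\cite{BML} are
\begin{equation}
\dot z_j=f\Big(z_j,\ \zeta_0+\sum_nW_{jn}H(z_n)\Big).
\label{eq:ens}
\end{equation}
Up to the end of Sec.~\ref{sec:lump}, positive constants $C,c$ depend only on $\eta_0,\Delta,q,M$ and on any test function $F$ that appears, unless stated otherwise. They never depend on time.

\subsection{A single neuron}

By an \emph{input} we mean a real measurable function of time bounded by $M$. Consider
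\begin{equation}
\dot z=f(z,\zeta+I(t)),\qquad \im\zeta\geq0 .
\label{eq:z}
\end{equation}

\begin{lemma}
\label{lem:mem}
The flow $\Phi_{t,t'}$ of~\eqref{eq:z}, $t\geq t'$, maps the closed unit disc into itself. If $\im\zeta>0$, there are $C,\gamma>0$ and $\rho<1$ such that on this disc $|\partial_z\Phi_{t,t'}|\leq Ce^{-\gamma(t-t')}$, and $|\Phi_{t,t'}|\leq\rho$ for $t\geq t'+1$.

If also $z$ and $\tilde z$ agree at time $t_0$ and have inputs $I$ and $I+w$, then for each polynomial $F$
\begin{align}
|F(\tilde z(t))-F(z(t))|&\leq C\int_{t_0}^te^{-\gamma(t-t')}|w(t')|\,dt',\label{eq:first}\\
\Big|F(\tilde z(t))-F(z(t))-\int_{t_0}^t\chi(t,t')w(t')\,dt'\Big|&\leq C\int_{t_0}^te^{-\gamma(t-t')}w(t')^2\,dt',\label{eq:second}
\end{align}
where $\chi$ does not depend on $w$ and $|\chi(t,t')|\leq Ce^{-\gamma(t-t')}$. Both $C$ and $1/\gamma$ are bounded by polynomials in $|\zeta|$ and $1/\im\zeta$. For fixed $\zeta$ and $t\geq t_0+1$, the estimates hold for any $F$ holomorphic in the open disc.
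\end{lemma}

In particular, for an input defined on $\RR$, equation~\eqref{eq:z} with $\zeta=\zeta_0$ has exactly one solution $z[I]$ that lies in the disc for all $t\in\RR$. Such solutions satisfy~\eqref{eq:first} and~\eqref{eq:second} with $t_0=-\infty$.

The first part of the next lemma is the Ott/Antonsen calculation. In the second part the phases are taken in $\RR$.

\begin{lemma}
\label{lem:av}
Let a neuron with random data receive a deterministic input $I$. Then $\theta(t)$ is wrapped Cauchy with mean $z(t)$, the solution of~\eqref{eq:z} with $\zeta=\zeta_0$. If $I^-\leq I^+$ are two such inputs, the corresponding phases satisfy $\theta^-\leq\theta^+$ and
\begin{equation}
\Ex[\theta^+(t)-\theta^-(t)]\leq C\int_0^t(I^+-I^-)\,dt'.
\label{eq:width}
\end{equation}
\end{lemma}

By conditioning, the lemma also applies to random inputs that are independent of the neuron's own data.

\subsection{An infinite ensemble}

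A neuron can influence its own input only through a directed cycle, so we need to know how fast influence travels. The Lipschitz constant of~\eqref{eq:theta} grows with $|\eta_j|$, which has no finite mean. We therefore use upper and lower solutions in place of Gronwall's inequality.

Define iterates as follows. Let $I_j^{0}=0$, let $\theta_j^L$ be the phase of neuron $j$ under the input $I_j^L$, and let $I_j^{L+1}=\sum_nW_{jn}P(\theta_n^L)$. Call $j$ \emph{$L$-acyclic} if no directed walk of length at most $L$ that ends at $j$ visits a neuron twice.

\begin{lemma}
\label{lem:speed}
If $j$ is $L$-acyclic and $t\leq cL$, then
\[
\Ex|I_j(t)-I_j^L(t)|+\Ex|\theta_j(t)-\theta_j^L(t)|\leq C2^{-L}.
\]
On a countable network with finite in-degrees and no directed cycles, \eqref{eq:theta} almost surely has a unique solution, and it is the limit of the iterates.
\end{lemma}

\begin{proof}
Put $I_j^{0,\pm}=\pm M$. Let $\theta_j^{L,\pm}$ be the phase under the input $I_j^{L,\pm}$. Let $I_j^{L+1,+}(t)$ and $I_j^{L+1,-}(t)$ be the largest and smallest values of $\sum_nW_{jn}P(\vartheta_n)$ over $\vartheta_n\in[\theta_n^{L,-}(t),\theta_n^{L,+}(t)]$. The phase increases with the input. By induction, the bounds of level $L$ therefore enclose every solution of~\eqref{eq:theta}, and every iterate of index at least $L$.

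The functions $I_j^{L,\pm}$ depend only on the data of neurons joined to $j$ by a walk of length between $1$ and $L$. If $j$ is $L$-acyclic, they are independent of the data of $j$, so~\eqref{eq:width} applies. The neurons presynaptic to $j$ are then $(L-1)$-acyclic. Hence the supremum $e_L(t)$ of $\Ex[I_j^{L,+}(t)-I_j^{L,-}(t)]$ over $L$-acyclic neurons satisfies
\[
e_0\leq2M,\qquad e_{L}(t)\leq C_1\int_0^te_{L-1}\,dt',\qquad\text{so}\qquad e_L(t)\leq2M\frac{(C_1t)^L}{L!}.
\]
For $t\leq L/(2eC_1)$, both this bound and its time integral are at most $C2^{-L}$. With~\eqref{eq:width} this proves the estimate.

If there are no cycles, $\sum_L\int_0^t(I_j^{L,+}-I_j^{L,-})\,dt'$ is almost surely finite for all $j$ and $t$. The inputs $I_j^L$ then converge in $L^1_{\rm loc}$, and the phases converge locally uniformly to a solution. Every solution lies between the same bounds and so equals this one.
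\end{proof}

\begin{theorem}
\label{thm:ens}
Suppose the network has no directed cycle of length at most $2L$. Let $z_j$ solve~\eqref{eq:z} with $\zeta=\zeta_0$ and the actual input $I_j$. For each polynomial $F$ and real weights with $\sum_n|v_n|\leq1$,
\[
\Ex\Big|\sum_nv_n\big[F(e^{i\theta_n(t)})-F(z_n(t))\big]\Big|^2\leq C\Big(\sum_nv_n^2+2^{-L}\Big),\qquad0\leq t\leq cL .
\]
In particular, the $z_j$ satisfy~\eqref{eq:ens} with an additional input whose mean square at these times is at most $C(\sum_nW_{jn}^2+2^{-L})$.
\end{theorem}

\begin{proof}
Let $z_n^L$ be the solution with input $I_n^L$, and put $X_n=F(e^{i\theta_n^L(t)})-F(z_n^L(t))$. By Lemma~\ref{lem:speed} and~\eqref{eq:first}, replacing each bracket by $X_n$ changes the sum by a bounded variable whose absolute value has mean at most $C2^{-L}$.

By Lemma~\ref{lem:av}, $X_n$ has mean zero given the data of all other neurons. For $m\neq n$, $X_m$ depends on the data of $n$ only if there is a walk of length at most $L$ from $n$ to $m$. Such walks cannot exist in both directions. So $\Ex X_n\bar X_m=0$, and the estimate follows. For the last statement take $F=h$ and $v_n$ proportional to $W_{jn}$.
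\end{proof}

\section{Network assembly}
\label{sec:net}

Let $s$ run over a finite set of classes, with positive degrees $(k_s^\inn,k_s^\out)$ and proportions $p_s>0$. Both degrees have mean $k$, and $k_s^\inn\leq Dk$ for a fixed $D\geq2$. Let $E$ be any nonnegative matrix with
\begin{equation}
\sum_{s'}E_{ss'}=k_s^\inn,\qquad\sum_sp_sE_{ss'}=p_{s'}k_{s'}^\out,
\label{eq:E}
\end{equation}
and let $Q_{ss'}=E_{ss'}/k_s^\inn$. Take $Np_s$ neurons of class $s$, each with $k_s^\inn$ incoming and $k_s^\out$ outgoing stubs. Choose uniformly among the matchings of stubs that have $Np_sE_{ss'}$ connections from class $s'$ to class $s$. (We consider those $N$ for which these numbers are integers.) Then $E$ is the effective connectivity matrix of~\cite{BML}. We put $W=KA/k$, so that we may take $M=|K|D\max P$, and we let $z_j(0)$ depend only on the class of $j$.

The \emph{infinite network} is the following random tree, with all connections directed towards the root. The root has class $s$ with probability $p_s$. A neuron of class $s$ has $k_s^\inn$ presynaptic neurons, whose classes are drawn independently from row $s$ of $Q$. By Lemma~\ref{lem:speed} the dynamics on this tree are well defined, and each trajectory is a function of the subtree that feeds it. Let $Z_s(t)$ be the mean of $e^{i\theta(t)}$ at a root of class $s$. Put
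\[
R(t)=\sum_sp_sZ_s(t),\qquad R_N(t)=\frac1N\sum_{j=1}^Ne^{i\theta_j(t)} .
\]

\begin{proposition}
\label{prop:lim}
As $N\to\infty$ with $p$ and $E$ fixed, $\Ex|R_N(t)-R(t)|\to0$, uniformly for $0\leq t\leq c\log N/\log(Dk)$.
\end{proposition}

\begin{proof}
We use the usual exploration argument for such graphs (see~\cite{Hurd}). Let $L=\lfloor\log N/(4\log Dk)\rfloor$. Pick two neurons at random and reveal the connections within $L$ steps upstream of them, one at a time. There are at most $B=4N^{1/4}$ of these. At each step an incoming stub of class $s$ is matched to class $s'$ with probability $Q_{ss'}+O(B/N)$, and to a neuron already seen with probability $O(B/N)$. Here the constants depend on $p$ and $E$.

The two neighbourhoods are therefore within $O(B^2/N)$, in total variation, of two independent copies of the first $L$ generations of the tree. So the variance of $N^{-1}\sum_je^{i\theta_j^L(t)}$ tends to zero, as does the difference between its mean and the corresponding mean on the tree, uniformly in $t$. The fraction of neurons that are not $L$-acyclic also tends to zero in mean. Now apply Lemma~\ref{lem:speed} to both networks.
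\end{proof}

If $p$ and $E$ merely converge as $N\to\infty$, the same proof with $L$ fixed and large gives convergence at each fixed $t$.

\subsection{Assortativity}
\label{sec:assort}

Suppose in this subsection that in- and out-degrees are independent under $p$. A random connection runs from class $s'$ to class $s$ with probability $p_sE_{ss'}/k$, and it has four degrees attached to it. The network is \emph{neutral} if these four are independent. For $\alpha,\beta\in\{\inn,\out\}$, let $X$ be the sender's $\alpha$-degree and $Y$ the receiver's $\beta$-degree. The network is of \emph{type $(\alpha,\beta)$} if the remaining two degrees are independent of each other and of $(X,Y)$. The correlation of $X$ and $Y$ is the assortativity coefficient $r$.

In~\cite{BML} such networks are made from neutral ones by pairing the connections at random, and exchanging the receivers within a pair if this moves $r$ in the desired direction. The rule looks only at $X$ and $Y$. The result is therefore uniformly distributed given its matrix $E$, and as $N\to\infty$ it is of type $(\alpha,\beta)$. We leave out the later corrections for multiple connections and for unwanted correlations.

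One pass of this procedure can be solved exactly. Suppose that a fraction $|\lambda|$ of the pairs is examined, where $\lambda\in[-1,1]$ has the sign of the desired $r$. The law of a pair $(x,y),(x',y')$ is then multiplied by $1+\lambda\sgn(x-x')\sgn(y-y')$. Summing over the second connection gives
\begin{equation}
\Pr(X=x,Y=y)=\Pr(X=x)\Pr(Y=y)\,[1+\lambda G_1(x)G_2(y)],
\label{eq:swap}
\end{equation}
where $G_1(x)=\Ex\sgn(x-X)$ and $G_2(y)=\Ex\sgn(y-Y)$. In particular $r$ is proportional to $\lambda$.

\section{Lumping by degree}
\label{sec:lump}

The lumped equations of~\cite{BML} are the case $\delta_s=0$ of
\begin{equation}
\dot b_s=f\Big(b_s,\ \zeta_0+\frac Kk\sum_{s'}E_{ss'}H(b_{s'})+\delta_s(t)\Big).
\label{eq:lump}
\end{equation}
Let $\nu_s(t)$ be the firing rate of class $s$ in the infinite network, that is, the probability flux through $\theta=\pi$. Every neuron passes this point with speed $2$, so $\nu_s$ is twice the density of the phase there.

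\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $\eta_0,\Delta,q,K$ and $D$, with the following property. For every $p$ and $E$ there is a solution of~\eqref{eq:lump} with $b_s(0)=Z_s(0)$ such that the infinite network satisfies
\[
|\delta_s(t)|\leq\frac Ck,\qquad|Z_s(t)-b_s(t)|\leq\frac Ck\qquad\text{for all $s$ and all }t\geq0,
\]
and
\[
\Big|\nu_s(t)-\frac1\pi\re\frac{1-b_s(t)}{1+b_s(t)}\Big|\leq\frac Ck\qquad\text{for all $s$ and all }t\geq1 .
\]
\end{theorem}

\begin{proof}
Let $m_s(t)$ be the mean of $P(\theta(t))$ at a root of class $s$. The input $I$ to this root is a sum of $k_s^\inn$ independent, identically distributed paths, each bounded by $|K|\max P/k$. Thus $I=x_s+w$, where
\begin{equation}
x_s=\frac Kk\sum_{s'}E_{ss'}m_{s'},\qquad\Ex w(t)=0,\qquad\Ex w(t)^2\leq\frac Ck .
\label{eq:w}
\end{equation}
Let $z$ and $b_s$ solve~\eqref{eq:z} with $\zeta=\zeta_0$, initial value $Z_s(0)$, and inputs $I$ and $x_s$ respectively.

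The whole path $I$ is independent of the data of the root. By Lemma~\ref{lem:av}, given $I$ the phase $\theta(t)$ is wrapped Cauchy with mean $z(t)$. Therefore
\[
Z_s=\Ex z,\qquad m_s=\Ex H(z),\qquad\nu_s=\frac1\pi\Ex\re\frac{1-z}{1+z},
\]
with no approximation. Now expand about the deterministic input $x_s$ and take expectations in~\eqref{eq:second}. The kernel $\chi$ is deterministic, so the linear term vanishes, and
\begin{equation}
|\Ex F(z(t))-F(b_s(t))|\leq C\int_0^te^{-\gamma(t-t')}\Ex w(t')^2\,dt'\leq\frac Ck .
\label{eq:key}
\end{equation}
The choices $F(z)=z$ and $F(z)=(1-z)/(1+z)$ give the bounds on $Z_s$ and $\nu_s$. Finally $b$ solves~\eqref{eq:lump} with $\delta_s=(K/k)\sum_{s'}E_{ss'}[m_{s'}-H(b_{s'})]$. The choice $F=h$ shows that $|\delta_s|\leq C/k$.
\end{proof}

The proof uses nothing about how the fluctuations are correlated in time. Nor does it depend in an essential way on the Lorentzian.

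\begin{proposition}
\label{prop:smooth}
Let the density $g$ be any Schwartz function, for example a Gaussian. Let $z_n(t;\eta)$ and $b_s(t;\eta)$ be defined with a real $\eta$ in place of $\zeta_0$, and average every polynomial in them, including those in $H$, against $g(\eta)\,d\eta$. Then Theorem~\ref{thm:ens}, Proposition~\ref{prop:lim} and the bounds on $\delta_s$ and $Z_s$ in Theorem~\ref{thm:main} remain true, with constants depending on $g$.
\end{proposition}

\begin{proof}
We use an almost analytic extension, as in the Helffer--Sj\"ostrand formula. Let $\tilde g(x+iy)=\psi(y)\sum_{j\leq n}g^{(j)}(x)(iy)^j/j!$, where $\psi$ is a smooth cut-off equal to $1$ near $0$. Then $\bar\partial\tilde g$ is $O(y^n)$ times a rapidly decreasing function of $x$. Suppose $U$ is holomorphic in the upper half plane, continuous on its closure and of at most linear growth. Stokes' theorem gives
\[
\int_\RR gU\,d\eta=2i\iint_{y>0}U\,\bar\partial\tilde g\,dx\,dy .
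\]
Use this formula wherever an average over $\eta$ was evaluated at $\zeta_0$, including in the proof of~\eqref{eq:width}. The constants in Lemma~\ref{lem:mem} are polynomially bounded, so for large $n$ the bounds~\eqref{eq:first} and~\eqref{eq:second} can be integrated against $|\bar\partial\tilde g|$. This replaces $e^{-\gamma(t-t')}$ by another integrable kernel, which is all that the proofs require.
\end{proof}

\section{Results}
\label{sec:res}

We return to Lorentzian $g$. In this section, ``$k$ large'' means that $p$ and $E/k$ are held fixed, as happens when all degrees are multiplied by a common factor. The lumped equations then do not change with $k$, and constants may depend on them.

\subsection{Long-term states}

\begin{corollary}
\label{cor:att}
Let $\mathcal A$ be a compact, asymptotically stable invariant set of the lumped equations, and let $Z(0)$ be a given point of its basin. Then $\limsup_{t\to\infty}\operatorname{dist}(Z(t),\mathcal A)$ tends to zero as $k\to\infty$. It is $O(1/k)$ if $\mathcal A$ is a linearly stable fixed point or periodic orbit.
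\end{corollary}

\begin{proof}
Take a compact neighbourhood $V$ of $\mathcal A$ inside the basin and containing $Z(0)$. Given a small $\varepsilon>0$, choose $T$ so that solutions with $\delta=0$ starting in $V$ are within $\varepsilon/2$ of $\mathcal A$ for $t\geq T$. Over a time $2T$, the forcing in Theorem~\ref{thm:main} changes a solution by $O(1/k)$. So for large $k$, $b$ is within $\varepsilon$ of $\mathcal A$ on $[T,2T]$, and the argument can be restarted at $T,2T,\dots$. In the linearly stable case, choose $T$ so that the time-$T$ map halves the distance $d$ to $\mathcal A$ near $\mathcal A$. Then $d(t+T)\leq d(t)/2+C/k$ along $b$.
\end{proof}

Thus bistability and collective oscillation in the lumped equations are permanent in the infinite spiking network, at a finite degree. We now construct exact counterparts of fixed points and periodic orbits. For this we start each neuron in the infinite past. Inputs on $\RR$ are given the topology of $L^1_{\rm loc}$, and paths $\RR\to\RR/2\pi\mathbb Z$ that of locally uniform convergence.

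\begin{lemma}
\label{lem:past}
Let a neuron with input $I$ have a uniformly distributed phase at time $t_0$. As $t_0\to-\infty$, the law of $(\eta,\theta(\cdot))$ converges weakly to a law $\Gamma(I)$. The map $\Gamma$ is continuous and commutes with time shifts. Under $\Gamma(I)$, the drive $\eta$ has density $g$, the path solves the neuron's equation on $\RR$, and $\theta(t)$ is wrapped Cauchy with mean $z[I](t)$.
\end{lemma}

A \emph{state} is a family of laws $\mu_s$ on paths that reproduces itself in the following sense. Draw $k_s^\inn$ independent paths $\theta_i$ from $\sum_{s'}Q_{ss'}\mu_{s'}$, form $I=(K/k)\sum_iP(\theta_i)$, and draw $\theta$ from $\Gamma(I)$. Then $\theta$ has law $\mu_s$.

A state defines a random solution of~\eqref{eq:theta} on the infinite network, by the standard construction of a recursive tree process~\cite{AB}. Give the neurons of generation $L$ independent paths with laws $\mu_s$, and work towards the root using $\Gamma$. These laws are consistent as $L$ increases, so Kolmogorov's extension theorem applies. Since the $\eta$-marginal of $\Gamma(I)$ does not depend on $I$, the drives are independent, Lorentzian, and independent of the tree. If the $\mu_s$ are invariant under a time shift, so is the law of the whole solution. We call the state \emph{stationary} or \emph{periodic} accordingly, and again write $Z_s(t)$ for the mean of $e^{i\theta(t)}$ under $\mu_s$.

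Call a fixed point of the lumped equations \emph{nondegenerate} if its Jacobian is invertible. Call a periodic orbit nondegenerate if $1$ is an algebraically simple Floquet multiplier.

\begin{theorem}
\label{thm:exact}
If $b^0$ is a nondegenerate fixed point, then for large $k$ the infinite network has a stationary state with $Z=b^0+O(1/k)$. If $b^0(t)$ is a nondegenerate periodic orbit of period $T^0$, then for large $k$ it has a periodic state of period $T=T^0+O(1/k)$, with $Z(T\tau)=b^0(T^0\tau)+O(1/k)$ uniformly in $\tau$.
\end{theorem}

\begin{proof}
We treat the periodic case, using the rescaled time $\tau=t/T$. The plan is to apply Newton's method to the mean inputs while iterating the laws of the fluctuations.

\emph{The unperturbed problem.} Let $x=(x_s(\tau))$ be continuous and $1$-periodic, and write $y=(x,T)$. Define
\[
\mathcal G_s(y)(\tau)=\frac Kk\sum_{s'}E_{ss'}H\big(z[x_{s'}(\cdot/T)](T\tau)\big).
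\]
The argument of $H$ is the $1$-periodic solution of $dz/d\tau=Tf(z,\zeta_0+x_{s'})$. Its multiplier has modulus less than $1$ by Lemma~\ref{lem:mem}. So $\mathcal G$ is smooth in the supremum norm, and its derivative is compact by the Arzel\`a--Ascoli theorem. The given orbit provides a solution $y^0=(x^0,T^0)$ of $x=\mathcal G(y)$, and $x^0$ is not constant. Choose a continuous linear functional $\ell$ with $\ell(dx^0/d\tau)\neq0$, and put
\[
\mathcal L(\xi,\vartheta)=\big(\xi-D\mathcal G(y^0)(\xi,\vartheta),\ \ell(\xi)\big).
\]

This operator is the identity plus a compact one. Suppose that $\mathcal L(\xi,\vartheta)=0$, and let $\mathcal X$ be the lumped vector field. The corresponding variation $\beta$ of $z$ is $1$-periodic and solves $d\beta/d\tau=T^0D\mathcal X(b^0)\beta+\vartheta\mathcal X(b^0)$. So the monodromy matrix $\mathcal M$ satisfies $(\mathcal M-1)\beta(0)=-\vartheta\mathcal X(b^0(0))$. Nondegeneracy forces $\vartheta=0$ and makes $\beta$ a multiple of $\mathcal X(b^0)$. Then $\xi$ is a multiple of $dx^0/d\tau$, and $\ell(\xi)=0$ gives $\xi=0$. Hence $\mathcal L$ is invertible.

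\emph{The map.} Put $M'=3M+1$. Let $\mathcal N$ be the set of families $\mu=(\mu_s)$ of laws on paths that are invariant under $\tau\mapsto\tau+1$, and under which the Lipschitz constant of the path is stochastically dominated by $4T^0(1+M'+|\eta|)$. This set is nonempty, convex and weakly compact.

Take $y$ near $y^0$ and $\mu\in\mathcal N$. For each $s$, draw $k_s^\inn$ independent paths $\theta_i$ from $\sum_{s'}Q_{ss'}\mu_{s'}$, and put
\[
w=\frac Kk\sum_i\big[P(\theta_i)-\Ex P(\theta_i)\big],\qquad I(t)=(x_s+w)(t/T).
\]
Then $|I|\leq M'$, and we use the lemmas with $M'$ in place of $M$. Draw $\theta$ from $\Gamma(I)$, and let $\mu_s'$ be the law of $\theta(T\,\cdot)$. Then $\mu'\in\mathcal N$. Let $m_s'(\tau)$ be the mean of $P$ under $\mu_s'$, and put $x'=(K/k)Em'$. Since $m_s'(\tau)=\Ex H(z[I](T\tau))$, the functions $x'$ are uniformly bounded and uniformly Lipschitz. As in~\eqref{eq:key},
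\begin{equation}
\|x'-\mathcal G(y)\|\leq C/k\qquad\text{for every }\mu\in\mathcal N .
\label{eq:approx}
\end{equation}
Finally set
\begin{align*}
y'&=y-\mathcal L^{-1}\big(x-x',\ \ell(x-x^0)\big)\\
&=y^0+\mathcal L^{-1}\big(x'-x^0-D\mathcal G(y^0)(y-y^0),\ 0\big).
\end{align*}

\emph{The fixed point.} The second expression gives $\|y'-y^0\|\leq C_2/k+C\|y-y^0\|^2$. So for large $k$, if $y$ is in the closed ball of radius $2C_2/k$ about $y^0$, then so is $y'$. The same expression shows that the possible values of $y'$ form a relatively compact set. Let $\mathcal Y$ be its closed convex hull.

The law of $I$ depends continuously on $(y,\mu)$, and by Lemma~\ref{lem:past} so does $\mu'$. Hence $x'$ depends continuously on $(y,\mu)$, first at each $\tau$ and then uniformly by equicontinuity. The Schauder--Tychonoff theorem gives a fixed point of $(y,\mu)\mapsto(y',\mu')$ in $\mathcal Y\times\mathcal N$.

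At this point $x=x'$ and $\mu=\mu'$. So $x_s$ is the mean of $(K/k)\sum_iP(\theta_i)$, and $x_s+w$ is that sum itself. In the original time variable, $\mu$ is therefore a state of period $T$. The estimate on $Z$ follows from $y=y^0+O(1/k)$ and~\eqref{eq:key} with $F(z)=z$.

For a fixed point, take $x$ constant, set $T=T^0=1$, omit $\ell$, and require the laws in $\mathcal N$ to be invariant under all shifts. Now $\mathcal L=1-D\mathcal G(x^0)$. Since $\partial_zf\neq0$ at the fixed point, $\mathcal L$ is invertible exactly when the Jacobian is. The rest is unchanged.
\end{proof}

For the stationary states we can identify the term of order $1/k$. Put $v=(1-z[I])/(1+z[I])$, where $I$ is the input to a neuron of class $s$. Let $x_s$ be the mean of $I$, and let $\omega=\sqrt{\zeta_0+x_s}$ lie in the first quadrant. Define
\[
c_s(t)=K^2\,\frac{k_s^\inn}{k}\operatorname{Cov}\big(P(\theta(0)),P(\theta(t))\big),
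\]
where $\theta$ is drawn from $\sum_{s'}Q_{ss'}\Gamma(x_{s'}^0)$. This involves only uncoupled neurons with the constant inputs $x^0$ of the fixed point.

\begin{proposition}
In the stationary states of Theorem~\ref{thm:exact}, for $F$ holomorphic in the right half plane,
\[
\Ex F(v)=F(\omega)+\frac1k\,\frac{F''(\omega)-F'(\omega)/\omega}{4i\omega}\int_0^\infty e^{2i\omega t}c_s(t)\,dt+o(1/k).
\]
\end{proposition}

\begin{proof}
We have $\dot v=i(v^2-\omega^2-w)$ with $w=I-x_s$. Stationarity gives $\Ex v^2=\omega^2$, that is, $2\omega\Ex(v-\omega)=-\Ex(v-\omega)^2$. As $w$ is a centred sum of independent terms, $\Ex|w|^3=O(k^{-3/2})$. Taylor's theorem and~\eqref{eq:first} now give
\[
\Ex F(v)=F(\omega)+\tfrac12\big[F''(\omega)-F'(\omega)/\omega\big]\Ex(v-\omega)^2+O(k^{-3/2}).
\]
By~\eqref{eq:second}, with the same error we may replace $v(0)-\omega$ by its linear part $-i\int_0^\infty e^{2i\omega t}w(-t)\,dt$. The square of this has mean $(2i\omega)^{-1}\int_0^\infty e^{2i\omega t}\Ex[w(0)w(t)]\,dt$. Finally the inputs converge in probability to $x^0$, so $k\Ex[w(0)w(t)]\to c_s(t)$ boundedly, by the continuity of $\Gamma$.
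\end{proof}

On taking real parts, $F(v)=v/\pi$ gives the firing rate, and $F(v)=h((1-v)/(1+v))$ gives the correction to $H$ in the fixed point equations.

\subsection{Effects of assortativity}

\begin{theorem}
\label{thm:out}
Suppose that in- and out-degrees are independent under $p$, and that $z_j(0)$ depends at most on the in-degree. If the infinite network is of type $(\out,\inn)$ or $(\out,\out)$, then the trajectory of its root has the same law as in the neutral network. In particular $R(t)$ and the mean firing rate are unchanged, for every $k$ and all $t$.
\end{theorem}

\begin{proof}
By~\eqref{eq:E}, the sender of a random connection has class $s'$ with probability $p_{s'}k_{s'}^\out/k$. By independence, its in-degree has the same law as that of a random neuron. For these two types it is also independent of the receiver's class. Hence, given the first $L$ generations of the tree, the in-degrees in the next generation are independent and have this same law. Once the out-degrees are forgotten, the tree is the same Galton--Watson tree as in the neutral case. Out-degrees enter neither~\eqref{eq:theta} on the tree nor the data.
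\end{proof}

For the other two types we calculate how a saddle-node bifurcation moves. Let $\mean\cdot$ denote the average under $p$, and put
\[
\Pi\psi=\psi-\mean\psi,\quad\osc\psi=\max_{s,s'}|\psi_s-\psi_{s'}|,\quad a^\inn_s=\frac{k_s^\inn}{k},\quad a^\out_s=\frac{k_s^\out}{k}.
\]
In terms of the total drives $y_s$, fixed points of the lumped equations are the solutions of
\begin{equation}
y=\eta_0+a^\inn Q\varphi(y),\qquad\varphi(y)=KH\Big(\frac{1-\sqrt{y+i\Delta}}{1+\sqrt{y+i\Delta}}\Big),
\label{eq:static}
\end{equation}
where products and $\varphi$ act componentwise. If all degrees are equal, this is $\eta_0=y-\varphi(y)$. It has a saddle-node bifurcation at any $y_*$ with $\varphi'(y_*)=1$ and $\varphi''(y_*)\neq0$. Write $\varphi_*=\varphi(y_*)$ and $\varphi_*''=\varphi''(y_*)$.

\begin{theorem}
\label{thm:fold}
Suppose that $|a^\inn-1|\leq\sigma$ and $|a^\out-1|\leq\sigma$, and that $\osc(Q\psi)\leq\kappa\osc\psi$ for all $\psi$, where $\kappa<1$. For small $\sigma$, the solutions of~\eqref{eq:static} near $y_*$ form one branch with a single turning point, at
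\begin{equation}
\eta_0=y_*-\varphi_*-\varphi_*\mean{(a^\out-1)u}-\tfrac12\varphi_*''\varphi_*^2\mean{u^2}+O(\sigma^3),
\label{eq:fold}
\end{equation}
where $u=\sum_{n\geq0}(\Pi Q)^n(a^\inn-1)$. The constants depend only on $\varphi$, $y_*$ and $\kappa$.
\end{theorem}

\begin{proof}
Write $y=m+d$ with $m$ a scalar and $\mean d=0$. By~\eqref{eq:E}, $\mean{a^\inn Q\psi}=\mean{a^\out\psi}$. So~\eqref{eq:static} splits into
\[
d=\Pi\big[a^\inn Q\varphi(m+d)\big],\qquad\eta_0=m-\mean{a^\out\varphi(m+d)} .
\]
Extend the real analytic function $\varphi$ to a complex neighbourhood of $y_*$. The right side of the first equation is
\[
\varphi(m)(a^\inn-1)+\varphi'(m)\Pi Qd+O(\sigma\osc d+\osc^2d).
\]
For $m$ in a small complex disc about $y_*$ and small $\sigma$, it is a contraction of a fixed small ball in the norm $\osc$. Its fixed point is holomorphic in $m$, and
\[
d=\varphi(m)\big[1-\varphi'(m)\Pi Q\big]^{-1}(a^\inn-1)+O(\sigma^2).
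\]
The second equation then gives the branch,
\[
\eta_0=m-\varphi(m)-\varphi'(m)\mean{(a^\out-1)d}-\tfrac12\varphi''(m)\mean{d^2}+O(\sigma^3).
\]
This is a holomorphic perturbation of $m-\varphi(m)$ of size $O(\sigma^2)$. It therefore has a single critical point near $y_*$, which is nondegenerate and lies at $m=y_*+O(\sigma^2)$. There $d=\varphi_*u+O(\sigma^2)$, which gives~\eqref{eq:fold}.
\end{proof}

The turning point is also seen in the spiking network. For $\eta_0$ just to one side of it there are two nondegenerate fixed points, and hence two stationary states for large $k$. Just to the other side there is no stationary state nearby for large $k$, because by~\eqref{eq:approx} its mean drives would solve~\eqref{eq:static} up to $O(1/k)$.

Now let $K>0$ and let in- and out-degrees be independent. Suppose that the curve $\eta_0=y-\varphi(y)$ is S-shaped, with two nondegenerate turning points. The interval between them corresponds to the bistable range in~\cite{BML}. At its right end $\varphi_*''>0$, and at its left end $\varphi_*''<0$.

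For type $(\inn,\inn)$, $u$ depends only on the in-degree, so $\mean{(a^\out-1)u}=0$. By~\eqref{eq:fold}, to leading order \emph{both} ends move inwards as $\mean{u^2}$ increases. Consider the networks~\eqref{eq:swap}. We have $\mean{G_1}=0$ and $\mean{G_1^2}\leq1/3$, so we may take $\kappa=1/\sqrt3$. For functions of the in-degree, $Q\psi=\mean\psi+\lambda\mean{G_1\psi}G_2$, and $G_2=G_1+O(\sigma)$. Summing the series for $u$ gives
\[
\mean{u^2}=\mean{(a^\inn-1)^2}+\mean{G_1a^\inn}^2\,\frac{\lambda\big(2-\lambda\mean{G_1^2}\big)}{\big(1-\lambda\mean{G_1^2}\big)^2}+O(\sigma^3).
\]
The fraction is strictly increasing in $\lambda$. The factor $\mean{G_1a^\inn}$ is half the mean absolute difference of two independent samples of $a^\inn$. It is thus proportional to $\sigma$ if the distribution is narrowed with its shape held fixed. So for any two values of $\lambda$, and $\sigma$ small enough, the more assortative network has the shorter interval. This is the effect found numerically in~\cite{BML}.

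For type $(\inn,\out)$, the function $\psi=\Pi Q(a^\inn-1)$ depends only on the out-degree, and $\Pi Q\psi=0$. So $u=a^\inn-1+\psi$. Relative to the neutral network, the turning point moves by
\[
-\varphi_*\,r\,\sigma_\inn\sigma_\out-\tfrac12\varphi_*''\varphi_*^2\mean{\psi^2}+O(\sigma^3),
\]
where $\sigma_\inn$ and $\sigma_\out$ are the standard deviations of $a^\inn$ and $a^\out$. Here the curvature of $\varphi$ enters only at second order in the assortativity, and at first order both ends move in the same direction.

\section{Discussion}
\label{sec:disc}

We have shown that, in the infinite sparse directed network, the Ott/Antonsen equations lumped by degree have an error of order $1/k$ that does not grow with time. No noise was needed. For large $k$, the attractors of these equations, and their nondegenerate fixed points and periodic orbits, describe states of the deterministic spiking network.

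The closest work is~\cite{BML}, where the equations were derived heuristically and the effects of assortativity were found numerically. That paper and~\cite{LB} note that, in the lumped equations of a neutral network, a neuron's state depends only on its in-degree. Theorem~\ref{thm:out} extends this to the spiking dynamics and to two kinds of assortative network. The series $u$ in~\eqref{eq:fold} is a sum over chains of connections, much as in the formula of Hu et al.~\cite{Hu} for the response of a linear network. It shows that the shift of a bifurcation involves more than the coefficient $r$.

Our results have several limitations. The limit $N\to\infty$ is taken first. For a finite random network we reach only times of order $\log N/\log k$. In particular we do not cover the dense networks simulated in~\cite{BML}, where $N=5000$ and $k$ is about $1000$, and Theorem~\ref{thm:fold} does not cover their broad degree distribution. We have not estimated how large $k$ must be. We have not shown that the states in Theorem~\ref{thm:exact} are unique, or that other solutions converge to them. Finally, the absence of short directed cycles is essential to the proof, since one reciprocal connection makes a neuron's input depend on its own drive. Whether a time-independent bound survives when a positive fraction of connections are reciprocal remains open.

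\appendix

\section{Estimates for a single neuron}
\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:mem}}

Put $Y=\im\zeta$. A direct calculation gives
\begin{equation}
\frac d{dt}(1-|z|^2)=Y|1+z|^2-\big[(\re\zeta+I-1)\im z+Y(1+\re z)\big](1-|z|^2),
\label{eq:disc}
\end{equation}
so the closed disc is forward invariant. Let $\tau=1/[10(1+|\zeta|+M)]$. On the disc, $|f|$, $|\partial_zf|$ and the modulus of the square bracket are all at most $1/\tau$.

If $|1+z|\leq\tau/2$, then $|\dot z+2i|\leq1/2$. This cannot persist for a time $\tau$, since $z$ would move a distance of at least $3\tau/2$. So in each time interval of length $\tau$ there is a moment at which $|1+z|>\tau/2$, and hence a subinterval of length $\tau^2/4$ on which $|1+z|\geq\tau/4$. By~\eqref{eq:disc}, every time-$\tau$ map sends the closed disc into $|z|\leq\rho$, where $1-\rho^2=Y\tau^4/(64e)$.

Let $Y>0$. By the Schwarz--Pick lemma, no flow map expands the hyperbolic metric, and each time-$\tau$ map contracts it by the factor $\rho$. Over a time at most $\tau$ the Euclidean derivative is at most $e$. Using this for the first step and the hyperbolic metric afterwards, we get
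\[
|\partial_z\Phi_{t,t'}|\leq\frac{e\,\rho^{\,n-1}}{1-\rho^2}\qquad\text{for }t-t'\geq n\tau,\ n\geq1 .
\]
This gives the exponential decay, with polynomially bounded constants.

Let $z_\varepsilon$ be the solution with input $I+\varepsilon w$, $0\leq\varepsilon\leq1$. Its first two derivatives with respect to $\varepsilon$ are
\begin{align*}
z^{(1)}(t)&=\int_{t_0}^t\partial_z\Phi_{t,t'}\;f_J\,w\,dt',\\
z^{(2)}(t)&=\int_{t_0}^t\partial_z\Phi_{t,t'}\,\big[f_{zz}(z^{(1)})^2+2f_{zJ}z^{(1)}w\big]\,dt',
\end{align*}
evaluated along $z_\varepsilon$. The first formula gives~\eqref{eq:first}. By the Cauchy--Schwarz inequality it also bounds $|z^{(1)}|^2$ by the right side of~\eqref{eq:second}. After halving $\gamma$, the second formula gives the same bound for $|z^{(2)}|$. Taylor's theorem for $F(z_\varepsilon(t))$ now gives~\eqref{eq:second}, with $\chi=F'(z(t))\,\partial_z\Phi_{t,t'}f_J$ at $\varepsilon=0$. For $t\geq t_0+1$, only the values of $F'$ and $F''$ on $|z|\leq\rho$ are used. \qed

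\subsection{Proof of Lemma~\ref{lem:av}}

The solution of~\eqref{eq:z} is holomorphic in $\zeta$ and in its initial value. It is continuous and bounded by $1$ on the product of the closed upper half plane and the closed disc. So averaging its $m$th power over the wrapped Cauchy law sets the initial value to $z(0)$, and averaging over $\eta$ sets $\zeta=\zeta_0$. Thus $\Ex e^{im\theta(t)}=z(t)^m$.

Since $1+\cos\theta\geq0$, the comparison principle gives $\theta^-\leq\theta^+$. For real data, $\dot\theta=\re[1-z+(\eta+I)(1+z)]$ with $z=e^{i\theta}$. After averaging over the initial phase, $\theta^+(t)-\theta^-(t)$ therefore becomes $\re U(\eta)\geq0$, where
\[
U(\zeta)=\int_0^t\big[(\zeta+I^--1)(z^+-z^-)+(I^+-I^-)(1+z^+)\big]\,dt'
\]
and $z^\pm$ solve~\eqref{eq:z} with inputs $I^\pm$ and initial value $z(0)$. By~\eqref{eq:first}, $|U(\zeta_0)|\leq C\int_0^t(I^+-I^-)\,dt'$. The function $U$ grows at most linearly, so for small $\varepsilon>0$ the residue theorem gives
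\[
\int_\RR\frac{g(\eta)U(\eta)}{1+\varepsilon^2\eta^2}\,d\eta=\frac{U(\zeta_0)}{1+\varepsilon^2\zeta_0^2}+\frac\pi\varepsilon\,g(i/\varepsilon)\,U(i/\varepsilon).
\]

For $\zeta=i/\varepsilon$, in the time variable $t/\varepsilon$, equation~\eqref{eq:z} reads $z'=-(1+z)^2/2+O(\varepsilon)$. On the disc $\re[1/(1+z)]\geq1/2$. So solutions of the limiting equation satisfy $|1+z|\leq2/(1+T)$ after a time $T$, wherever they start. It follows that $z^\pm(t')\to-1$ as $\varepsilon\to0$, for each $t'>0$, and hence $U(i/\varepsilon)=o(1/\varepsilon)$. Since $g(i/\varepsilon)=O(\varepsilon^2)$, the last term above tends to zero. Taking real parts and using monotone convergence, we obtain $\Ex[\theta^+(t)-\theta^-(t)]=\re U(\zeta_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:past}}

The path $\theta(\cdot)$ is a continuous function of $(\eta,\theta(0),I)$. It is therefore enough to prove convergence and continuity for the law of $(\eta,\theta(0))$. These laws are tight, since the law of $\eta$ is fixed. They are determined by the means of $e^{im\theta(0)}/(\eta-\xi)$, for $m\geq0$ and nonreal $\xi\neq\zeta_0$.

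Let $z(t;\zeta)$ solve~\eqref{eq:z} with $z(t_0)=0$. By the residue theorem, each of these means is a fixed linear combination of $z(0;\zeta_0)^m$ and, if $\im\xi>0$, of $z(0;\xi)^m$. By Lemma~\ref{lem:mem} these numbers converge as $t_0\to-\infty$, and by~\eqref{eq:first} the limits are continuous in $I$. Shifting time only changes $t_0$, so $\Gamma$ commutes with shifts. The law of $\theta(t)$ follows from Lemma~\ref{lem:av}. \qed

\end{document}
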